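\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\hC}{\widehat{C}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sharp Honest Confidence Sets for High-Dimensional Regression by Transport and Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
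A confidence set for the mean of a high-dimensional regression must cover dense signals, and it should be small at sparse ones. The projection and shrinkage method of Zhou, Li and Zhou meets both demands asymptotically, provided that its candidate subsets are independent of the data and number $o(n^2)$. We construct a ball from one sample that may search all subsets and is honest for every sample size and design. With $M$ candidates of rank $k$, its radius is given by Stein's risk formula with $k/n$ replaced by the root $\rho$ of $\kl(k/n,\rho)=2\log M/n$, where $\kl$ is the binary Kullback--Leibler divergence. In the worst case, no honest set of any shape improves this squared radius by more than $O(k/n+n^{-1/2})$. For $s$-sparse coefficients with $p/s\to\infty$, the normalized squared radius at level $1-\alpha$ is, with probability $1-\gamma$, at most
\[
(1+o(1))\,\sigma^2\left\{1-(s/p)^{2s/n}+(z_\alpha+z_\gamma)\sqrt{2/n}\right\}
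\]
on every design and without knowledge of $s$. For Gaussian designs no honest ball does better. The constant is thus exact from the $n^{-1/4}$ regime up to the $\chi^2$ region.

{\em Keywords}: adaptive confidence set, exact constant, Knothe--Rosenblatt map, sparse linear regression, Stein estimate.
\end{abstract}

\section{Introduction}

We observe
\begin{equation}
y=X\beta+\varepsilon,\qquad \varepsilon\sim\N_n(0,\sigma^2\I_n),
\end{equation}
where $X\in\R^{n\times p}$ is fixed, $\sigma$ is known, and $p$ may far exceed $n$. Two things are asked of a confidence set $\hC$ for $\mu=X\beta$. It must be honest:
\begin{equation}\label{honest}
\Prob_\beta\{X\beta\in\hC\}\ge1-\alpha\quad\text{for all }\beta\in\R^p.
\end{equation}
It should also be small when $\mu$ is close to the span of a few columns, in particular when $\beta\in\B(s):=\{v:\|v\|_0\le s\}$. All radii, and the diameter $|\hC|$, are normalized by dividing by $\sqrt n$.

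Li (1989) showed that the diameter cannot be $o(n^{-1/4})$ when $X$ has rank $n$. Our starting point is the two-step Stein method of Zhou, Li and Zhou (2019). Given a candidate set $A$ of columns that is independent of the data, they project $y$ onto $\spn(X_A)$ and shrink the residual $P_A^\perp y$. Their Theorem~1 gives asymptotic honesty. When the axes are tuned for diameter and the shrinkage factor is truncated as in their implementation, the squared radius is
\begin{equation}\label{zlz}
\sigma^2\Big\{1-\Big(1-\frac{k_A}n\Big)B_A+O(n^{-1/2})\Big\},\qquad
k_A=\rank(X_A),\quad B_A=1\wedge\frac{(n-k_A)\sigma^2}{\|P_A^\perp y\|^2}.
\end{equation}
Their Theorem~5 permits a choice among $M=o(n^2)$ candidates, at an extra cost of order $M^{1/4}n^{-1/2}$. The candidates are found on a second sample, and the resulting guarantees need the sparse Riesz condition and $s\log p=o(n)$.

Other constructions allow more candidates. Baraud (2004) gives finite-sample balls for which $M$ subspaces add a term of order $(\log M/n)^{1/2}$ to the squared radius. Robins and van der Vaart (2006) split $y$ at random into two copies with doubled variance, and obtain an honest ball around any estimator computed from one copy. With the mixture of Leung and Barron (2006), this already yields the order $n^{-1/2}+s\log(ep/s)/n$ on every design. However, the leading term of that bound is $8\sigma^2s\log(p/s)/n$, which exceeds the squared radius of the $\chi^2$ region once $s\log(p/s)$ is more than about $n/8$. Further regions based on risk estimation are due to Beran and D\"umbgen (1998), Cai and Low (2006) and Bellec and Zhang (2021). Exact constants for honest balls are known in other settings, namely under self-similarity (Nickl and Szab\'o 2016) and with auxiliary studies as $\alpha\to0$ (You, Yi and Cao 2026). To our knowledge, the smallest honest radius over $\B(s)$ has been known only in order.

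In this paper we find that radius. We build a shrinkage rule from transport maps whose Stein unbiased risk estimate (SURE) is small at {\em every} $y$, and we turn this pointwise bound into coverage by moving $y$ along the flow of the rule. First, we obtain a nonrandomized ball that satisfies \eqref{honest} for every $n$, every design and any number $M$ of candidates. Its squared radius is \eqref{zlz} for the best candidate, with $k_A/n$ replaced by the solution $\rho\ge k_A/n$ of $\kl(k_A/n,\rho)=2\log M/n$. Second, when all subsets are candidates and $p/s\to\infty$, the $(1-\gamma)$ quantile of the squared radius on $\B(s)$ is at most $(1+o(1))\sigma^2\psi$, where
\begin{equation}\label{psi}
\psi=1-(s/p)^{2s/n}+(z_\alpha+z_\gamma)\sqrt{2/n}.
\end{equation}
Third, we prove matching lower bounds. For Gaussian designs, no honest ball improves \eqref{psi} by a constant factor. The formula for $M$ candidates is optimal up to an additive $O(k/n+n^{-1/2})$, even among sets of arbitrary shape compared by volume.

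Point estimation is a related but different problem. There the constant in $2\sigma^2s\log(p/s)/n$ is known for orthogonal designs (Donoho et al.\ 1992), and for Gaussian designs with $s\log p=o(n)$ (Su and Cand\`es 2016). Verzelen (2012) gives the order of the risk beyond that range. The first part of \eqref{psi} corresponds to the recovery threshold of Reeves, Xu and Zadik (2019), and the second part is the cost of honesty. Our results show that the two add.

Section~\ref{sec:method} develops the method and bounds its diameter. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

We assume $n\ge2$ throughout. We write $P_A$ for the projection onto $\spn(X_A)$ and $P_A^\perp=\I_n-P_A$. The upper $\alpha$ quantiles of $\N(0,1)$ and $\chi^2_n$ are $z_\alpha$ and $\chi^2_{n,\alpha}$. The density of $\N_n(0,u\I_n)$ is $\phi_u$, and $\Phi$ is the standard normal distribution function. For $0\le\delta\le\rho<1$, let
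\begin{equation}\label{kl}
\kl(\delta,\rho)=\delta\log\frac\delta\rho+(1-\delta)\log\frac{1-\delta}{1-\rho}=\int_\delta^\rho\frac{x-\delta}{x(1-x)}\,dx .
\end{equation}
For $h\ge0$, $\rho(\delta,h)$ is the unique $\rho\in[\delta,1)$ with $\kl(\delta,\rho)=h$. Constants written $c(\cdot)$ depend only on their arguments and may change between statements.

\section{Transport Stein method}\label{sec:method}

We describe the center of the ball for $\sigma=1$. In general, apply the construction to $y/\sigma$ and multiply the result by $\sigma$.

\subsection{Preliminaries on Stein's risk estimate}

Call a field $g:\R^n\to\R^n$ {\em regular} if it is $C^1$ and grows at most linearly. The SURE of the estimator $y-g(y)$ is $n-\D g(y)$, where
\[
\D g=2\dv g-\|g\|^2 .
\]
The fluctuation of SURE around the loss depends on the whole Jacobian of $g$ (Bellec and Zhang 2021), which we will not control. We therefore modify the estimator. For $a\in(0,1]$, put
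\begin{equation}\label{center}
\dot x_t=g(x_t),\quad x_0=y,\qquad \frac1\lambda=\frac12+\frac1{a(1+a)},\qquad \hat\mu=y-\frac{x_\lambda-y}{a}.
\end{equation}

\begin{lemma}\label{lem:flow}
Let $y\sim\N_n(\mu,\I_n)$ and let $g$ be regular. Suppose $n-\D g\le\Delta$ on $\R^n$, where $\Delta\ge0$ is $2\sqrt n$-Lipschitz. Then for all $\mu\in\R^n$ and $\alpha_1,\alpha_2\in(0,1)$, with probability at least $1-\alpha_1-\alpha_2$,
\[
\|\hat\mu-\mu\|^2\le(1+a)^3\Big\{\Delta(y)+(n-\chi^2_{n,1-\alpha_1})_++\frac2a\log\frac1{\alpha_2}+3a^2n\Big\}.
\]
\end{lemma}

The proof rests on the classical formula for the change of a Gaussian measure under a flow; see, for example, Cruzeiro (1983).

\subsection{Construction of the ball}

Let $\Hs$ be a nonempty collection of subsets $A\subseteq\{1,\dots,p\}$ with $k_A<n$. Give them weights $w_A>0$ with $\sum_Aw_A\le1$. The collection and weights may depend on $X$ and on any data independent of $y$. With $B_A$ as in \eqref{zlz}, define
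\begin{equation}\label{L}
\rho_A=\rho\Big(\frac{k_A}n,\frac2n\log\frac1{w_A}\Big),\qquad
\hat L(y)=\min_{A\in\Hs}\{1-(1-\rho_A)B_A\}\in[0,1].
\end{equation}
We need a field whose SURE is nowhere much larger than $n\hat L$. It is built in two steps.

{\em Step 1: Transport.} Consider indices $j=(k,\theta,b)$ with $k\in\{0,\dots,n-1\}$ and $\theta,b\in\{1/n,2/n,\dots,1\}$ for which
\[
\Hs_j=\{A\in\Hs:k_A=k,\ 1-\rho_A>\theta\}
\]
is nonempty. For each such $j$ choose $v>0$ with
\begin{equation}\label{v}
(n-k)\log(1+v)-n\log(1+\theta v)\ge2\log(1/w_A)\quad\text{for all }A\in\Hs_j .
\end{equation}
This is possible because $n\kl(k/n,1-\theta)>2\log(1/w_A)$ on $\Hs_j$. Indeed, the left side of \eqref{v} equals $n\kl(k/n,1-\theta)$ at $v=(n-k-n\theta)/(k\theta)$ if $k\ge1$, and tends to it as $v\to\infty$ if $k=0$.

Put $u=v/b$ and $\Lambda_A=P_A+P_A^\perp/(1+v)$. For $z\in\R^n$, let $q(\cdot\mid z)$ be the mixture of the densities $\N_n(\Lambda_Az,u\Lambda_A)$, $A\in\Hs_j$, with weights proportional to $w_A$. Let $F_i(y,z)$ be the conditional distribution function of $y_i$ given $y_1,\dots,y_{i-1}$ under $q(\cdot\mid z)$. Then $S=(\Phi^{-1}(F_i))_{i\le n}$ is the Knothe--Rosenblatt map from $q(\cdot\mid z)$ to $\phi_1$. Define
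\[
g_j(y)=\Big(\frac{1+\theta v}{u}\Big)^{1/2}\int S(y,z)\,\phi_u(z-y)\,dz .
\]

\begin{lemma}\label{lem:transport}
The field $g_j$ is regular, and for all $A\in\Hs_j$ and $y\in\R^n$,
\[
\D g_j(y)\ge V_{j,A}(y):=n\theta b+\frac{1+\theta v}{1+v}\,b\,\big(n-k-b\|P_A^\perp y\|^2\big).
\]
\end{lemma}

{\em Step 2: Averaging.} With $\ell=\log(e|\Hs|)$, let
\[
U_j=\frac1\ell\log\Big(\frac1{|\Hs_j|}\sum_{A\in\Hs_j}e^{\ell V_{j,A}}\Big).
\]
Add an index $0$ with $g_0=0$ and $U_0=0$. Take probability weights $\pi_j(y)\propto\exp\{U_j(y)/(2n^{1/3})\}$ and set $g=\sum_j\pi_jg_j$.

\begin{lemma}\label{lem:average}
The field $g$ is regular, and $n-\D g(y)\le n\hat L(y)+12n^{1/3}\log(en)$ for all $y$.
\end{lemma}

Lemma~\ref{lem:transport} adapts the transport proofs of Sobolev-type inequalities by Gromov (in Milman and Schechtman 1986) and Cordero-Erausquin (2002). Both lemmas use a form of the IMS localization formula (Simon 1983). Averaging several shrinkage rules goes back to George (1986) and Leung and Barron (2006).

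Finally, write $\alpha=\alpha_1+\alpha_2$ with both terms positive, and compute $\hat\mu$ from $g$ by \eqref{center}. Our confidence set is
\begin{equation}\label{ball}
\hC=\{\mu:\|\mu-\hat\mu\|^2\le nr^2\},\qquad r^2=(1+a)^3\sigma^2(\hat L+e_n),
\end{equation}
where
\[
e_n=\Big(1-\frac{\chi^2_{n,1-\alpha_1}}n\Big)_++\frac{2\log(1/\alpha_2)}{an}+3a^2+\frac{12\log(en)}{n^{2/3}} .
\]

\begin{theorem}\label{thm:main}
For every $n\ge2$, $p$, $X$, $\Hs$, $(w_A)$ and $a\in(0,1]$, the ball \eqref{ball} satisfies \eqref{honest}.
\begin{itemize}
\item[(i)] If $a=n^{-1/2}$ and $\alpha_2=\alpha/2$, then $r^2\le\sigma^2\{\hat L+c(\alpha)n^{-1/2}\}$ for every $y$. Moreover, for every $\beta$,
\begin{equation}\label{expected}
\E|\hC|^2\le4\sigma^2\min_{A\in\Hs}\Big\{1-\frac{(1-\rho_A)(n-k_A)}{n-k_A+\|P_A^\perp\mu\|^2/\sigma^2}\Big\}+\frac{c(\alpha)\sigma^2}{\sqrt n}.
\end{equation}
\item[(ii)] If $a=n^{-1/3}$, $\alpha_2=\alpha/n$ and $\alpha<1/2$, then $r^2=(1+o(1))\sigma^2\{\hat L+z_\alpha\sqrt{2/n}\}$ as $n\to\infty$, uniformly in $y,p,X,\Hs$ and $(w_A)$.
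\end{itemize}
\end{theorem}

A single candidate with $w_A=1$ has $\rho_A=k_A/n$. Part (i) then returns \eqref{zlz}, now with finite-sample coverage. In general, the minimum in \eqref{L} is taken on the same data that determine the center, and $\rho_A$ accounts for that search.

\subsection{Adaptation to sparsity}

The following bounds describe $\rho$ for small and for large collections.

\begin{lemma}\label{lem:rho}
For $\delta\in[0,1)$, $h\ge0$ and $0<\epsilon<1-\delta$,
\[
\rho(\delta,h)\le\delta+\sqrt{2\delta h}+2h,\qquad
\rho(\delta,h)\le1-\exp\Big\{-\frac{h+\delta\log(1/\epsilon)}{1-\delta-\epsilon}\Big\}.
\]
\end{lemma}

Now let $\Hs$ contain every $A$ with $k_A<n$, and take any weights with
\begin{equation}\label{weights}
w_A\ge2^{-|A|-2}\binom p{|A|}^{-1}.
\end{equation}
This choice does not involve $s$.

\begin{theorem}\label{thm:sparse}
Fix $\alpha,\gamma\in(0,1/2)$, and use \eqref{weights} with tuning (ii). If $n\to\infty$, $s\ge1$ and $p/s\to\infty$, there is a sequence $\eta_n\to0$ such that
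\[
\inf_X\inf_{\beta\in\B(s)}\Prob_\beta\{r^2\le(1+\eta_n)\sigma^2\psi\}\ge1-\gamma,
\]
where $\psi$ is given by \eqref{psi}.
\end{theorem}

\begin{remark}
There are three regimes. If $s\log(p/s)\ll\sqrt n$, the bound on the radius is $\sigma(z_\alpha+z_\gamma)^{1/2}(2/n)^{1/4}$, which puts a constant on Li's rate. If $\sqrt n\ll s\log(p/s)\ll n$, the bound on its square is $2\sigma^2s\log(p/s)/n$. If $s\log(p/s)/n\to\kappa\in(0,\infty)$, it is $\sigma^2(1-e^{-2\kappa})$. In the last case the ball beats the $\chi^2$ region by a constant factor for every $\kappa$, whatever the design and signal strength. By \eqref{expected} and Lemma~\ref{lem:rho}, a constant-factor gain also holds with tuning (i) when $p=O(n)$ and $s/n\to\delta<1$.
\end{remark}

\begin{remark}
The right sides of \eqref{weights} sum to at most $1/2$. If a second sample is available, the remaining weight $1/2$ can go to the set $A$ selected on it. Then \eqref{expected} also gives
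\[
|\hC|=O_p\big(n^{-1/4}+\sqrt{k_A/n}+\|P_A^\perp\mu\|/\sqrt n\big).
\]
This is the bound behind Theorem~2 and Corollaries~3 and~4 of Zhou, Li and Zhou (2019). Their rate $n^{-1/4}\vee\sqrt{s/n}$ for well-separated signals is therefore retained.
\end{remark}

\subsection{Many candidate sets}

Equal weights allow a direct comparison with the earlier results on $M$ candidates.

\begin{corollary}\label{cor:many}
Let $|\Hs|=M$ and $w_A=1/M$, and use tuning (i). For every $y$ and every $A\in\Hs$, with $k=k_A$,
\[
\frac{r^2}{\sigma^2}\le\frac kn+\frac{n-k}n(1-B_A)+\frac{2\sqrt{k\log M}+4\log M}{n}+\frac{c(\alpha)}{\sqrt n}.
\]
If $\mu\in\spn(X_A)$, then with probability at least $1-\gamma$,
\begin{equation}\label{many}
r^2\le\sigma^2\big\{\rho(k/n,2\log M/n)+c(\alpha,\gamma)n^{-1/2}\big\}.
\end{equation}
\end{corollary}

\begin{remark}
Suppose $k=O(\sqrt n)$. The bounds of Zhou, Li and Zhou (2019) and Baraud (2004) give the rate $n^{-1/4}$ only for bounded $M$. Corollary~\ref{cor:many} gives it for $M=e^{O(\sqrt n)}$, and keeps the leading constant one in front of Stein's formula.
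\end{remark}

\section{Lower bounds for competing methods}\label{sec:lower}

The competitors in this section are arbitrary measurable confidence sets computed from $(X,y)$. They may be randomized, and they may use the true sparsity.

\subsection{Confidence balls under sparsity}

\begin{theorem}\label{thm:lower}
Fix $\alpha,\gamma\in(0,1/2)$ and $\epsilon>0$. Let $p\ge n\to\infty$, $s\ge1$ and $p/s\to\infty$, and let $X$ have independent $\N(0,1)$ entries. With probability tending to one, $X$ has the following property. If a ball of radius $r$ satisfies \eqref{honest}, and a number $r_0$ satisfies $\Prob_\beta\{r\le r_0\}\ge1-\gamma$ for all $\beta\in\B(s)$, then
\[
r_0^2\ge(1-\epsilon)\sigma^2\psi .
\]
\end{theorem}

Theorems~\ref{thm:sparse} and~\ref{thm:lower} identify $\sigma^2\psi$ as the asymptotically optimal squared radius, both for Gaussian designs and in the worst case over designs. A centrally symmetric set lies in a ball of the same diameter, so the conclusion also covers the diameter of any ellipsoid.

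The proof starts from the following bound for point estimation.

\begin{lemma}\label{lem:est}
In the setting of Theorem~\ref{thm:lower}, let $\sigma=1$ and $\epsilon\in(0,1)$. There is a prior $\Pi$ on $\B(s)$ such that, in probability over $X$,
\[
\sup_{\tilde\mu}\int\Prob_\beta\Big\{\|\tilde\mu-X\beta\|^2\le(1-\epsilon)^5n\big(1-(s/p)^{2s/n}\big)\Big\}\,d\Pi(\beta)\to0,
\]
where the supremum is over all randomized estimators.
\end{lemma}

The prior is the block prior of Joseph and Barron (2012). The argument combines the conditional second moment idea of Reeves, Xu and Zadik (2019) with information densities of subsets, as in Scarlett and Cevher (2017). We give a full proof because we need prediction loss, every signal level, and $s$ beyond $\sqrt p$.

\subsection{Sets of arbitrary shape}

Zhou, Li and Zhou (2019) also tune their ellipsoid for volume. Let $\bar r(\hC)$ be the normalized radius of a ball with the same volume as $\hC$. For an ellipsoid this is the geometric average radius. For any set, $\bar r(\hC)\le|\hC|/2$ by the isodiametric inequality.

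\begin{theorem}\label{thm:volume}
Let $\alpha+\gamma<1$, $1\le k<n$ and $p\ge n\vee kM$, and let $A_1,\dots,A_M$ be disjoint sets of size $k$. There is a design $X$ with the following property. Suppose $\hC$ satisfies \eqref{honest}, and $\Prob_\beta\{\bar r(\hC)\le r_0\}\ge1-\gamma$ whenever $\supp(\beta)$ lies in some $A_m$. Then
\[
r_0^2\ge\sigma^2\big\{\rho(k/n,2\log M/n)-2k/n-c(\alpha,\gamma)n^{-1/2}\big\}.
\]
\end{theorem}

Thus \eqref{many} is optimal up to $2k/n+O(n^{-1/2})$ for all $n$, $k$ and $M$, in volume as well as in diameter. When $k=O(\sqrt n)$, the gap is only of the order of Li's bound. The proof uses the soft covering argument of Han and Verd\'u (1993).

\section{Discussion}\label{sec:disc}

The cost of choosing a subspace for Stein shrinkage from the data is captured by one substitution, $k_A/n\mapsto\rho_A$. For sparse regression, this substitution leads to the optimal constant in the radius.

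The results have several limitations. The center is an explicit function of the data, but it involves sums over all candidates, Gaussian integrals and a differential equation. We do not claim an efficient algorithm for all subsets. The lower-order terms in $e_n$ are not optimized and are large at moderate $n$, and we report no simulations. The variance is assumed known; some precise knowledge of it is necessary (Baraud 2004).

Three questions remain open. The first is the exact term of order $k/n$ between \eqref{many} and Theorem~\ref{thm:volume}. The second is the optimal constant on $\B(s)$ when $p/s$ stays bounded. The third is whether sets without central symmetry can have a smaller diameter on $\B(s)$ than Theorem~\ref{thm:lower} allows for balls.

\appendix
\section{Proofs}

We take $\sigma=1$ throughout.

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Since $g$ is regular, $y\mapsto x_\lambda$ is a $C^1$ diffeomorphism of $\R^n$. By Liouville's formula, its Jacobian determinant is $J=\exp\int_0^\lambda\dv g(x_t)\,dt$. A change of variables shows that
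\[
E=J\,\phi_{(1+a)^2}(x_\lambda-\mu)/\phi_1(y-\mu)
\]
has mean one. Put $\xi=x_\lambda-y$, so that $\hat\mu-\mu=\varepsilon-\xi/a$. The identity
\[
\|\varepsilon+\xi\|^2=(1+a)\|\varepsilon\|^2-a\|\varepsilon-\xi/a\|^2+(1+a)\|\xi\|^2/a
\]
gives
\begin{equation}\label{logE}
2\log E=2\log J-2n\log(1+a)+\frac{a\|\varepsilon\|^2}{1+a}+\frac{a\|\hat\mu-\mu\|^2}{(1+a)^2}-\frac{\|\xi\|^2}{a(1+a)}.
\end{equation}

We next bound $J$ from below. Let $d_t=\|\dot x_t-\xi/\lambda\|$, so that $\int_0^\lambda\|\dot x_t\|^2dt=\|\xi\|^2/\lambda+\int_0^\lambda d_t^2\,dt$. By the Lipschitz condition,
\begin{align*}
\int_0^\lambda\{\Delta(x_t)-\Delta(y)\}\,dt
&\le2\sqrt n\int_0^\lambda(\lambda-t)\big(\|\xi\|/\lambda+d_t\big)\,dt\\
&\le\frac{n\lambda^2+\|\xi\|^2}2+\frac{n\lambda^3}3+\int_0^\lambda d_t^2\,dt .
\end{align*}
Integrating $2\dv g\ge\|g\|^2+n-\Delta$ along the path therefore yields
\[
2\log J\ge\Big(\frac1\lambda-\frac12\Big)\|\xi\|^2+n\Big(\lambda-\frac{\lambda^2}2-\frac{\lambda^3}3\Big)-\lambda\Delta(y).
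\]
By the choice of $\lambda$, the terms in $\|\xi\|^2$ cancel when this is inserted in \eqref{logE}.

From $\lambda-a=a^2(1-a)/(2+a+a^2)$ we get $a+a^2/2-a^3\le\lambda\le(a+a^2/2)\wedge(9a/8)$. Hence $\lambda^2/2\le a^2/2+5a^3/8$ and $\lambda^3/3\le a^3/2$. Also $a/(1+a)\ge a-a^2$ and $\log(1+a)\le a-a^2/2+a^3/3$. Together these give
\[
\lambda-\frac{\lambda^2}2-\frac{\lambda^3}3+\frac a{1+a}-2\log(1+a)\ge-3a^3 .
\]
Consequently,
\[
\frac{a\|\hat\mu-\mu\|^2}{(1+a)^2}\le2\log E+\lambda\Delta(y)+\frac a{1+a}(n-\|\varepsilon\|^2)+3a^3n .
\]
With probability at least $1-\alpha_1-\alpha_2$, we have both $\|\varepsilon\|^2\ge\chi^2_{n,1-\alpha_1}$ and, by Markov's inequality, $E\le1/\alpha_2$. Since $\lambda\le a(1+a)$ and $\Delta\ge0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
We first record an inequality for mixtures of fields. Let $\bar G(y)=\E\,G_\omega(y)$, where $\omega$ has density $\pi(\omega\mid y)$, and suppose we may differentiate under the expectation. The score $\zeta=\nabla_y\log\pi(\omega\mid y)$ has mean zero. Thus $\dv\bar G=\E(\dv G_\omega+\langle G_\omega,\zeta\rangle)$ and $\|\bar G\|^2\le\E\|G_\omega+\zeta\|^2$. It follows that
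\begin{equation}\label{mix}
\D\bar G\ge\E\,\D G_\omega-\E\|\zeta\|^2 .
\end{equation}

To check regularity, write $F_i=\sum_A\omega_A\Phi(l_A)$ and $1-F_i=\sum_A\omega_A\Phi(-l_A)$. Here each $l_A$ is linear in $(y,z)$, and the probability weights $\omega_A$ are proportional to exponentials of quadratics in $(y,z)$. The value $S_i$ lies between the smallest and largest $l_A$, so it grows at most linearly. The functions $\nabla\log\omega_A$ and $(\log\Phi)'$ grow at most linearly, and hence so do $\nabla\log F_i$ and $\nabla\log(1-F_i)$. Since $F_i\wedge(1-F_i)\le2\Phi'(S_i)$, the same holds for $\nabla S_i=\nabla F_i/\Phi'(S_i)$. Therefore $g_j$ is regular and may be differentiated under the integral.

Let $c=(1+\theta v)/u$ and $G_z=\sqrt c\,S(\cdot,z)$. Each $\partial_iS_i$ is positive, and $\prod_i\partial_iS_i=q(y\mid z)/\phi_1(S)$. Applying $x\ge1+\log x$ to $x=\partial_iS_i/\sqrt c$ gives
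\begin{align}
\D G_z&\ge2c\sum_i\big(1+\log\partial_iS_i-\tfrac12\log c\big)-c\|S\|^2\notag\\
&=c\,\{2n+n\log(2\pi/c)+2\log q(y\mid z)\}.\label{knothe}
\end{align}

Fix $y$ and $A\in\Hs_j$. Put $d=n-k$, and let $z\sim\N_n(y,u\I_n)$. The component $A$ has weight at least $w_A$ in $q$, so
\begin{align*}
2\log q(y\mid z)\ge{}&2\log w_A-n\log(2\pi u)+d\log(1+v)\\
&-\frac{\|P_A(y-z)\|^2}u-\frac{\|P_A^\perp\{vy-(z-y)\}\|^2}{u(1+v)} .
\end{align*}
The expectations of the two fractions add up to
\[
k+\frac{vb\|P_A^\perp y\|^2+d}{1+v}=n-\frac v{1+v}\big(d-b\|P_A^\perp y\|^2\big).
\]
Inserting this in \eqref{knothe}, and using $cu=1+\theta v$ and \eqref{v}, we obtain
\[
\E\,\D G_z\ge cn+\frac{cv}{1+v}\big(d-b\|P_A^\perp y\|^2\big).
\]
Now apply \eqref{mix} with $\zeta=(z-y)/u$, for which $\E\|\zeta\|^2=n/u$. The result follows because $cn-n/u=n\theta b$ and $cv=(1+\theta v)b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
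The weights $\pi_j$ are smooth and bounded, so $g$ is regular. For numbers $x_1,\dots,x_N$, $T>0$ and probability weights $\omega_i\propto e^{x_i/T}$,
\begin{equation}\label{softmax}
\max_ix_i-T\log N\le T\log\Big(\frac1N\sum_ie^{x_i/T}\Big)\le\sum_i\omega_ix_i\le\max_ix_i .
\end{equation}
The middle inequality holds because the entropy of $\omega$ is at most $\log N$. With Lemma~\ref{lem:transport}, this gives $\max_AV_{j,A}-1\le U_j\le\D g_j$ for $j\ne0$.

Each $V_{j,A}$ has the form $c_1-c_2\|P_A^\perp y\|^2$ with $c_1\le2n$ and $0<c_2\le1$. Hence $\|\nabla V_{j,A}\|^2\le4(2n-V_{j,A})$. The gradient of $U_j$ is the average of these gradients with weights proportional to $e^{\ell V_{j,A}}$. By Jensen's inequality and \eqref{softmax},
\begin{equation}\label{gradU}
\|\nabla U_j\|^2\le4(2n-U_j).
\end{equation}
Both \eqref{gradU} and $U_j\le\D g_j$ are trivial for $j=0$.

Fix $y$, and let $A$ attain the minimum in \eqref{L}. Let $\theta$ be the largest multiple of $1/n$ strictly below $1-\rho_A$, and $b$ the largest multiple not exceeding $B_A$. Then $n\theta b\ge n(1-\hat L)-2$. If $\theta b>0$, the index $j=(k_A,\theta,b)$ has $A\in\Hs_j$ and $V_{j,A}(y)\ge n\theta b$. If $\theta b=0$, use $U_0=0$. In either case $\max_jU_j\ge n(1-\hat L)-3$.

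Let $T=2n^{1/3}$ and $\bar U=\sum_j\pi_jU_j$. Nonempty $\Hs_j$ requires $\theta<1$, so there are at most $n^3$ indices, including $0$. By \eqref{softmax},
\[
\bar U\ge\max_jU_j-3T\log n\ge-3T\log n .
\]
The score of $\pi$ is $\zeta_j=(\nabla U_j-\sum_i\pi_i\nabla U_i)/T$. By \eqref{gradU},
\[
\sum_j\pi_j\|\zeta_j\|^2\le4T^{-2}(2n-\bar U)\le2n^{1/3}+6n^{-1/3}\log n\le2n^{1/3}+7 .
\]
Now \eqref{mix} gives $\D g\ge n(1-\hat L)-10-2n^{1/3}-6n^{1/3}\log n$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on any independent data used to choose $\Hs$ and $(w_A)$. For $A\in\Hs$ put $d=n-k_A$, and note that $1-\rho_A\le d/n$. The function $t\mapsto n(1-\rho_A)(1\wedge d/t^2)$ therefore has slope at most $2\sqrt d$ in absolute value. Hence $n\hat L$ is $2\sqrt n$-Lipschitz. Honesty follows from Lemmas~\ref{lem:flow} and~\ref{lem:average}, with $\Delta=n\hat L+12n^{1/3}\log(en)$.

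Under tuning (i), Chebyshev's inequality gives $e_n\le c(\alpha)n^{-1/2}$. The bound on $r^2$ follows from $\hat L\le1$ and $(1+a)^3\le1+7a$.

For \eqref{expected}, let $W=\|P_A^\perp y\|^2$ and $m=\|P_A^\perp\mu\|^2$. Since $W$ is stochastically at least $\chi^2_d$,
\[
\E(d\vee W)=d+m+\E(d-W)_+\le d+m+\tfrac12\E|\chi^2_d-d|\le d+m+\sqrt d .
\]
As $B_A=d/(d\vee W)$, Jensen's inequality gives $\E B_A\ge d/(d+m)-d^{-1/2}$. Since $(1-\rho_A)d^{-1/2}\le n^{-1/2}$, this proves \eqref{expected}.

Under tuning (ii), $\alpha_1\to\alpha$. By the central limit theorem, the first term of $e_n$ is $(z_\alpha+o(1))\sqrt{2/n}$. The other terms are $O(n^{-2/3}\log n)$, and $a\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
By \eqref{kl}, $(\rho-\delta)^2\le2\rho h$. Solving this quadratic inequality for $\rho-\delta$ gives the first bound.

For the second, let $x=-\log(1-\rho)\ge\rho$. We have $(1-\delta)\log(1-\delta)\ge-\delta$ and $\delta\log(\rho/\delta)\le\epsilon\rho-\delta+\delta\log(1/\epsilon)$. Hence
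\[
h=(1-\delta)x+(1-\delta)\log(1-\delta)-\delta\log(\rho/\delta)\ge(1-\delta-\epsilon)x-\delta\log(1/\epsilon).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse} and Corollary~\ref{cor:many}]
Keep the notation $d$ and $W$. If $\mu\in\spn(X_A)$, then $W\sim\chi^2_d$, and
\begin{equation}\label{onspan}
\hat L\le\rho_A+(1-\rho_A)(1-B_A)\le\rho_A+(W-d)_+/n .
\end{equation}
Chebyshev's inequality and Theorem~\ref{thm:main}(i) give \eqref{many}. The first claim of the corollary follows from $\hat L\le1-(1-k/n)B_A+(\rho_A-k/n)$ and Lemma~\ref{lem:rho}.

For the theorem, put $h=2s\log(p/s)/n$. Passing to subsequences, we may assume that $h$ either tends to infinity or is bounded. In the first case $\psi\to1$, and $\hat L\le1$ suffices.

In the second case $s=o(n)$. Choose $A\supseteq\supp(\beta)$ with $|A|=s$. By \eqref{weights},
\[
\frac2n\log\frac1{w_A}\le\frac2n\{s\log(2ep/s)+\log4\}=(1+o(1))h,\qquad \frac{k_A}n\le\frac sn=o(h).
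\]
Apply the second bound of Lemma~\ref{lem:rho}, with $\epsilon\to0$ slowly. By concavity of $1-e^{-x}$, we get $\rho_A\le(1+o(1))(1-e^{-h})$, uniformly in $X$ and $A$. Also $\chi^2_{d,\gamma}-d=(z_\gamma+o(1))\sqrt{2n}$, uniformly for $n-s\le d\le n$. Now combine \eqref{onspan} with Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put
\[
N=\lfloor p/s\rfloor,\qquad H=(s\log N)\wedge(n/\epsilon),\qquad s_0=\lceil H/\log N\rceil\le s.
\]
Then $H\to\infty$ and $s_0=o(H)$. Define $\tau>0$ and $\varrho$ by
\[
\tfrac n2\log(1+\tau^2)=(1-\epsilon)H,\qquad\varrho=\tau^2/(1+\tau^2).
\]
We have $n\varrho\le2H$. By concavity of $1-e^{-x}$ and the inequality $e^{-2/\epsilon}\le\epsilon$, for all large $n$,
\begin{equation}\label{varrho}
\varrho\ge(1-\epsilon)(1-e^{-2H/n})\ge(1-\epsilon)^2\{1-(s/p)^{2s/n}\}.
\end{equation}

Take $s_0$ disjoint blocks of $N$ columns. Let $A$ contain one uniformly chosen index from each block. Set $\beta_j=\tau/\sqrt{s_0}$ for $j\in A$ and $\beta_j=0$ otherwise. This defines $\Pi$. For any index set $T$, write $\mu_T=\tau s_0^{-1/2}\sum_{j\in T}X_j$.

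In the rest of this proof $X$ is random. Let $A'$ be an independent draw from the posterior of $A$ given $(X,y)$. We show that
\begin{equation}\label{replica}
\Prob\{\|\mu_A-\mu_{A'}\|^2\le R\}\to0,\qquad R=2(1-\epsilon)^2n\varrho .
\end{equation}

For $T\subseteq A$ let $\vartheta=|T|/s_0$, and define
\[
\iota_T=\log\frac{\phi_{1+(1-\vartheta)\tau^2}(y-\mu_T)}{\phi_{1+\tau^2}(y)},\qquad
I_T=-\frac n2\log(1-\vartheta\varrho)\le\vartheta(1-\epsilon)H,
\]
where the inequality is by convexity. Given $A$, we have $\iota_T-I_T=\frac12\sum_{i\le n}(U_i^2-V_i^2)$ for independent standard normal pairs $(U_i,V_i)$ with correlation $\sqrt{1-\vartheta\varrho}$. So, for $t^2\le1/2$,
\[
\E e^{t(\iota_T-I_T)}=(1-t^2\vartheta\varrho)^{-n/2}\le e^{2t^2H}.
\]
Set $\eta=\epsilon^3/16$ and $t=\eta/4$. Outside an event of probability at most $2^{s_0}e^{-\eta^2H/8}=o(1)$, we then have $\iota_T\le I_T+\eta H$ for all $T\subseteq A$. Let $f_X$ be the density of $y$ given $X$. Integrating $f_X$ shows that $f_X(y)<e^{-\eta H}\phi_{1+\tau^2}(y)$ has probability at most $e^{-\eta H}$.

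By symmetry we may now fix $A$. The probability in \eqref{replica} is at most
\begin{equation}\label{second}
o(1)+\frac{e^{\eta H}}{N^{s_0}}\sum_{A'}\E\Big[\frac{\phi_1(y-\mu_{A'})}{\phi_{1+\tau^2}(y)}\,
\mathbf 1\{\iota_T\le I_T+\eta H,\ \|\mu_A-\mu_{A'}\|^2\le R\}\Big],
\end{equation}
where the sum is over all possible supports $A'$, and $T=A\cap A'$.

In each term, integrate out the columns in $A'\setminus A$. Given the other variables, $\mu_{A'}\sim\N_n(\mu_T,(1-\vartheta)\tau^2\I_n)$. By Bayes' formula, the expectation equals
\[
\E\big[e^{\iota_T}\mathbf 1\{\iota_T\le I_T+\eta H,\ \|\mu_A-\mu'\|^2\le R\}\big]\le e^{I_T+\eta H}\,\Prob\{\|\mu_A-\mu'\|^2\le R\},
\]
where $\mu'$ is a conditionally independent copy of $\mu_A$ given $(y,\mu_T)$. Here $\mu_A-\mu'\sim\N_n(0,2v_T\I_n)$ with
\[
v_T=\frac{(1-\vartheta)\tau^2}{1+(1-\vartheta)\tau^2}\ge(1-\vartheta)\varrho .
\]
If $\vartheta<\epsilon$, the last probability is therefore at most $\Prob\{\chi^2_n\le(1-\epsilon)n\}\le e^{-n\epsilon^2/4}\le e^{-4\eta H}$.

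The fraction of supports with $A\cap A'=T$ is at most $N^{-|T|}$, and $N^{-|T|}e^{I_T}\le e^{-\vartheta\epsilon H}$. This is always at most one, and it is at most $e^{-4\eta H}$ if $\vartheta\ge\epsilon$. Summing over $T$ bounds \eqref{second} by $o(1)+2^{s_0}e^{-2\eta H}$. This proves \eqref{replica}.

Let $m(X,y)$ be the largest posterior probability that $\mu_A$ lies in a Euclidean ball of unnormalized squared radius $(1-\epsilon)^3n\varrho=(1-\epsilon)R/2$. Two independent draws from any distribution on such a ball have mean squared distance at most $(1-\epsilon)R$. By Markov's inequality, their squared distance is at most $R$ with probability at least $\epsilon$. So \eqref{replica} gives $\epsilon\,\E m^2\to0$. By \eqref{varrho}, the supremum in the lemma is at most $\E(m\mid X)$, which tends to zero in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\epsilon'\in(0,1)$ and $0<c<z_\alpha+z_\gamma$. Restrict to a set of designs, of probability tending to one, on which $\rank(X)=n$ and the supremum in Lemma~\ref{lem:est} (with $\epsilon'$) is bounded by a deterministic null sequence. The error terms below are uniform over these designs and over all procedures.

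Put $\nu^2=c\sqrt{2/n}$ and $\omega^2=1+\nu^2$. Draw $\beta\sim\Pi$ and $\xi\sim\N_n(0,\I_n)$ independently, and let
\[
\mu=\omega X\beta+\nu\xi,\qquad y=\mu+\varepsilon .
\]
Given $\beta$, we have $y\sim\N_n(\omega X\beta,\omega^2\I_n)$. The event $\{r\le r_0\}$ has probability at least $1-\gamma$ under $\N_n(\omega X\beta,\I_n)$, because $\omega\beta\in\B(s)$. By the Neyman--Pearson lemma,
\[
\Prob\{r\le r_0\}\ge\Prob\{\omega^2\chi^2_n\le\chi^2_{n,\gamma}\}\to\Phi(z_\gamma-c)>\alpha .
\]
Honesty applies to every $\mu\in\R^n$, since $X$ has rank $n$. Hence the center $\hat\mu$ of the ball satisfies
\begin{equation}\label{positive}
\Prob\{\|\hat\mu-\mu\|^2\le nr_0^2\}\ge\Phi(z_\gamma-c)-\alpha-o(1).
\end{equation}

By Gaussian conditioning, $\mu=X\beta/\omega+\nu^2y/\omega^2+\nu\xi'/\omega$, where $\xi'$ is standard normal and independent of $(\beta,y,\hat\mu)$. With $\tilde\mu=\omega\hat\mu-\nu^2y/\omega$,
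\[
\omega^2\|\hat\mu-\mu\|^2=\|\tilde\mu-X\beta-\nu\xi'\|^2=(1+o_p(1))\big(\|\tilde\mu-X\beta\|^2+n\nu^2\big).
\]
The last step holds because $\|\xi'\|^2/n\to1$ in probability, while the cross term is at most $n^{-1/2}|Z|(\|\tilde\mu-X\beta\|^2+n\nu^2)$ in absolute value for a standard normal $Z$.

Now $\tilde\mu$ is an estimator based on $y/\omega\sim\N_n(X\beta,\I_n)$, so Lemma~\ref{lem:est} applies to it. Comparing with \eqref{positive}, we obtain
\[
r_0^2\ge(1-o(1))\big[(1-\epsilon')^5\{1-(s/p)^{2s/n}\}+c\sqrt{2/n}\big].
\]
It remains to take $\epsilon'$ small and $c$ close to $z_\alpha+z_\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $\delta=k/n$, $\epsilon=(1-\alpha-\gamma)/3$ and $\rho'=\rho(\delta,2\log M/n)-c_1n^{-1/2}$, with $c_1=c_1(\epsilon)$ chosen below. We may assume $\rho'>2\delta$, since otherwise the bound is trivial. The integrand in \eqref{kl} is at least $1/2$ beyond $2\delta$, so
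\begin{equation}\label{slack}
n\kl(\delta,\rho')\le2\log M-c_1\sqrt n/2 .
\end{equation}
Put $\tau^2=(\rho'-\delta)/(1-\rho')$ and $v=\tau^2/\delta$. Substitution shows that
\[
n\log(1+\tau^2)-k\log(1+v)=n\kl(\delta,\rho').
\]

Let $X$ have independent standard normal entries. Draw $\mu$ with uniform direction in $\spn(X_{A_m})$ and independent squared length $\tau^2\chi^2_n$. Let $f_m$ be the resulting density of $y$, given $X$. The random densities $f_1,\dots,f_M$ are independent and identically distributed. By rotation invariance, their mean is $f=\phi_{1+\tau^2}$.

We compare this prior with $\N_n(0,vP_{A_m})$. Under the two priors, $\|\mu\|^2/(n\tau^2)$ has the gamma density $C_tx^{-1}(xe^{1-x})^t$, with $t=n/2$ and $t=k/2$ respectively, where $C_t=t^te^{-t}/\Gamma(t)$. Since $xe^{1-x}\le1$, Stirling's formula bounds the ratio of these densities by $C_{n/2}/C_{k/2}\le e^{1/6}\sqrt{n/k}\le2\sqrt n$. Therefore
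\[
2\log\frac{f_m(y)}{f(y)}\le\log(4n)+n\kl(\delta,\rho')+\Xi,\qquad
\Xi=\frac{\|y\|^2}{1+\tau^2}-\frac{\|P_{A_m}y\|^2}{1+v}-\|P_{A_m}^\perp y\|^2 .
\]
Under $f_m$, the first and third terms of $\Xi$ are $\chi^2_n$ and $\chi^2_{n-k}$ variables. The second has mean $k$ and variance $(2n\tau^4+4kv+2k)/(1+v)^2\le2k$. So $\Xi$ has mean zero and variance at most $18n$. By \eqref{slack} and Chebyshev's inequality, we can choose $c_1$ so that the event $\{f_m>M\epsilon^2f\}$ has probability at most $\epsilon$ under $f_m$.

Split each $f_m$ according to this event. At every $y$, the average over $m$ of the parts with $f_m\le M\epsilon^2f$ has variance at most $\epsilon^2f^2$. The other parts have mass at most $\epsilon$. Hence
\[
\E\int\Big|\frac1M\sum_mf_m-f\Big|\le\epsilon+2\epsilon .
\]
Fix a design of rank $n$ for which $M^{-1}\sum_mf_m$ and $f$ are within $3\epsilon/2$ in total variation.

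Now draw $\mu\sim\N_n(0,\tau^2\I_n)$, so that $y$ has density $f$. The two assumptions on $\hC$ give
\[
\Prob\{\mu\in\hC,\ \bar r(\hC)\le r_0\}\ge1-\alpha-\gamma-3\epsilon/2=3\epsilon/2 .
\]
Given $y$, the vector $\mu$ is Gaussian with covariance $\varrho\I_n$, where $\varrho=\tau^2/(1+\tau^2)=(\rho'-\delta)/(1-\delta)$. Among sets of a given volume, the ball around the posterior mean has the largest posterior probability. Thus $\Prob\{\varrho\chi^2_n\le nr_0^2\}\ge3\epsilon/2$. Chebyshev's inequality gives
\[
r_0^2\ge\varrho-c(\epsilon)n^{-1/2}\ge\rho'-\delta-c(\epsilon)n^{-1/2}.\qedhere
\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baraud, Y. (2004). Confidence balls in Gaussian regression. {\em Ann. Statist.} 32, 528--551.
\item Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\em Ann. Statist.} 49, 1864--1903.
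\item Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. {\em Ann. Statist.} 26, 1826--1856.
\item Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. {\em Ann. Statist.} 34, 202--228.
\item Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. {\em Arch. Ration. Mech. Anal.} 161, 257--269.
\item Cruzeiro, A. B. (1983). \'Equations diff\'erentielles ordinaires: non explosion et mesures quasi-invariantes. {\em J. Funct. Anal.} 54, 193--205.
\item Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. {\em J. Roy. Statist. Soc. B} 54, 41--81.
\item George, E. I. (1986). Minimax multiple shrinkage estimation. {\em Ann. Statist.} 14, 188--205.
\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. {\em IEEE Trans. Inform. Theory} 39, 752--772.
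\item Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. {\em IEEE Trans. Inform. Theory} 58, 2541--2557.
\item Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. {\em IEEE Trans. Inform. Theory} 52, 3396--3410.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\em Ann. Statist.} 17, 1001--1008.
\item Milman, V. D. and Schechtman, G. (1986). {\em Asymptotic Theory of Finite Dimensional Normed Spaces}, with an appendix by M. Gromov. Springer.
\item Nickl, R. and Szab\'o, B. (2016). A sharp adaptive confidence ball for self-similar functions. {\em Stochastic Process. Appl.} 126, 3913--3934.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\em Ann. Statist.} 34, 229--253.
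\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. {\em IEEE Trans. Inform. Theory} 63, 593--620.
\item Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. {\em Ann. Inst. H. Poincar\'e A} 38, 295--308.
\item Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. {\em Ann. Statist.} 44, 1038--1068.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\em Electron. J. Stat.} 6, 38--90.
\item You, L., Yi, J. and Cao, L. (2026). Honest confidence balls with auxiliary data. arXiv:2612.13856.
\item Zhou, K., Li, K.-C. and Zhou, Q. (2019). Honest confidence sets for high-dimensional regression by projection and shrinkage. arXiv:1902.00535.
\end{list}}

\end{document}
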